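# Generalized Low-Rank Tensor Bandits with Triplet Actions: A Jump Between Tubal Ranks One and Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized low-rank tensor bandits model of Yi et al. (2023), actions are built from outer products of three feature vectors, while the unknown parameter has low tubal rank. These are different notions of rank. We ask how much low tubal rank helps a learner who may play any single outer product of vectors of norm at most one. For $d\times d\times d$ tensors, regret $\widetilde O(d^2\sqrt T)$ is attainable without any rank assumption. We prove that the minimax regret at tubal rank one is $\widetilde\Theta(\min\{T,d^{3/2}\sqrt T\})$, with no condition on singular values or coherence. The algorithm, "Generalized Pivot Exploration Then Refine" (G-PETR), finds pivots for the slices that matter and then eliminates actions using a design computed from noisy features. We also prove that this rate fails at the next rank: at tubal rank two, on the same action set, every algorithm has worst-case regret $\widetilde\Omega(d^{7/4}\sqrt T)$ for $T\ge d^{C\log d}$. Both results cover Gaussian, logistic and Poisson rewards.

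**Keywords:** Low-rank tensor bandits, Tubal rank, Generalized linear models, Minimax regret, Experimental design

## 1. Introduction

A bandit learner must collect reward while finding out which actions are good. When an action combines three objects, its features form a tensor, and the number of unknown coefficients is the product of three dimensions. Structural assumptions are meant to reduce the resulting cost of exploration.

Yi et al. (2023) assume that the parameter has low tubal rank: after a known transform along the third mode, every frontal slice has low rank. They motivate the model by actions assembled from outer products $a\circ b\circ c$, but their analysis treats actions as general tensors. We study the interaction of these two structures.

### 1.1 Applications of tensor bandits with triplet actions

The examples of Yi et al. include choosing a drug, a target and a disease, with a binary response, and choosing a user, an advertisement and a keyword, with a click count. If each object has one feature vector, the action is one outer product, which we call a *triplet*.

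The learner then needs only the best triplet, which has about $3d$ coordinates. A tensor of tubal rank one has about $2d^2$ degrees of freedom. On the other hand, a triplet can combine many slices that are individually too weak to detect, so the problem does not split into independent matrix problems.

### 1.2 Contributions

We address two questions:

- What is the minimax regret with triplet actions at tubal rank one?
- Does the same rate hold for every bounded tubal rank?

**Modeling paradigm.** All triplets of vectors in the Euclidean unit balls are available. We assume no exploration distribution, no lower bound on singular values, and no uniqueness of the best action.

**Algorithmic paradigm.** A rank-one matrix is determined by one row and one column through a nonzero pivot. A slice on which a good action puts weight has a large pivot, namely that action itself. G-PETR uses this observation to linearize the problem.

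**Theoretical implications.** For cubic tensors, the regret is $\widetilde\Theta(d^{3/2}\sqrt T)$ at tubal rank one (Theorem 1) and $\widetilde\Omega(d^{7/4}\sqrt T)$ at tubal rank two for large $T$ (Theorem 2). In particular, no bound $\widetilde O(g(r)d^{3/2}\sqrt T)$ holds for tubal rank $r$, whatever the function $g$.

**Practical implications.** A weak second component in each slice can change the dimension dependence of the regret. Our results are statistical, and G-PETR does not run in polynomial time. Even computing the best value for a known tensor of tubal rank one is NP-hard, since slices $u_ku_k^\top$ give the $2\to4$ norm problem (Barak et al., 2012).

### 1.3 Organization of the paper

Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents the algorithm and both theorems. Section 5 concludes. The appendices contain all proofs.

## 2. Related work

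For matrices, Jun et al. (2019) introduced subspace exploration followed by refinement. Lu et al. (2021) and Kang et al. (2022) extended it. Jang et al. (2021) exploited the small covering numbers of rank-one actions. On Euclidean balls, Lattimore and Hao (2021) and Huang et al. (2021) showed that adaptive exploration gives regret $\widetilde O(d\sqrt T)$ at rank one. Blanchard et al. (2026) determined the minimax regret of adversarial bandit PCA.

For tensors, Shi et al. (2023) use Tucker rank and Yi et al. (2023) use tubal rank. Li et al. (2025) obtain $T^{2/3}$ bounds for several structures under sub-Gaussian contexts. Liu et al. (2026) prove matching bounds for low-rank transformed slices when menus of fixed size are drawn from a regular density. Triplets form a null set, so that setting excludes them.

The closest result is that of Huang et al. (2021), who study triplet actions. They prove $\widetilde O(\sqrt{k^3d^3T})$ for sums of $k$ outer products that are orthogonal in every mode, and a lower bound $\Omega(\sqrt{d^3T})$. The lower half of Theorem 1 is essentially theirs. Its upper half attains their $k=1$ rate with as many as $d$ components, whose factors in the first two modes are arbitrary. We know of no earlier separation of the kind in Theorem 2.

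We borrow several tools:

- The exploration stage uses the noisy power method (Hardt and Price, 2014), length-squared sampling (Frieze et al., 2004) and cross approximation (Goreinov et al., 1997).
- The refinement stage uses optimal-design elimination (Lattimore and Szepesvári, 2020) and debiasing by sample splitting (Chernozhukov et al., 2018).
- The removal of the link function is in the spirit of Bernoulli factories (Nacu and Peres, 2005).
- The lower bound uses small-bias spaces (Naor and Naor, 1993) and the idea that forms near the identity are separable (Gurvits and Barnum, 2002).

## 3. The tensor bandits model with triplet actions

The parameter is $\mathcal W\in\mathbb R^{d\times d\times m}$. A known real matrix $L$ satisfies $L^\top L=\ell I$. The *tubal rank* of $\mathcal W$ is the largest rank of a frontal slice of $\mathcal W\times_3L$. The action set is
$$\mathbb X=\{a\circ b\circ c:\ a,b\in\mathbb R^d,\ c\in\mathbb R^m,\ \|a\|,\|b\|,\|c\|\le1\}.$$
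Playing $X$ returns an independent reward with law $P_{f(X)}$, where $f(X)=\langle X,\mathcal W\rangle$.

**Assumption 1 (Boundedness and dimensions).** $\|\mathcal W\|_F\le1$ and $m\le d$.

**Assumption 2 (Rewards).** $(P_s)$ is a known, nondegenerate canonical exponential family whose log-partition function is finite on a neighborhood of $[-1,1]$.

Let $\mu(s)$ be the mean of $P_s$. On $[-1,1]$, the function $\mu$ is analytic with derivative between two positive constants, rewards are uniformly sub-exponential, and $\mathrm{KL}(P_s\|P_{s'})\le C(s-s')^2$. Constants may depend on the family.

Replacing $c$ by $Lc/\sqrt\ell$ preserves $\mathbb X$, so we may take $L=I$. With frontal slices $W_k$, put
$$W(a,b)=(a^\top W_kb)_{k\le m},\qquad \tau=\max_{\mathbb X}f=\max_{\|a\|=\|b\|=1}\|W(a,b)\|.$$
The *gap* of $X$ is $\tau-f(X)$. The regret $R_T=\sum_{t\le T}[\mu(\tau)-\mu(f(X_t))]$ is within constant factors of the sum of the gaps. We write $\mathfrak R_r(d,m,T)$ for the minimax expected regret over parameters of tubal rank at most $r$.

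## 4. Optimal algorithm for tubal rank one

### 4.1 The G-PETR algorithm

Write $W_k=\lambda_ku_kv_k^\top$ with $\lambda_k\ge0$ and unit vectors $u_k,v_k$. Let $\Lambda=\lceil C\log(2dT)\rceil$, and abbreviate "with high probability" to w.h.p. (see Appendix A). We first remove the link function.

**Lemma 1 (Queries).** *From $O(\Lambda^2)$ plays of $X$ one can produce a $\{-C,C\}$-valued variable with mean $f(X)+O(2^{-\Lambda})$.*

We call this a *query*. At a total variation cost of $O(T2^{-\Lambda})$, we treat queries as exactly unbiased. To measure $f(X)$ *with precision* $s$ is to average $\lceil C/s^2\rceil$ queries, so that the error is centered and $s$-sub-Gaussian. To measure it *to within* $s$ is to use precision $s/\sqrt\Lambda$.

#### 4.1.1 Explore the pivots

**Lemma 2 (One slice).** *Given $k$ and $0<\lambda\le2$, a procedure with $\widetilde O(d^2/\lambda^2)$ queries returns unit vectors $p,q$. If $\lambda_k\ge\lambda$, then $|p^\top W_kq|\ge\lambda_k/2$ w.h.p., and*
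$$\mathbb E(p\otimes q)(p\otimes q)^\top\succeq\tfrac18(u_k\otimes v_k)(u_k\otimes v_k)^\top.$$

Running this procedure on every weak slice is too expensive. Running it on a random sample reveals all directions in which weak slices add up. For $K\subseteq[m]$, let $M_K$ have rows $\lambda_k(u_k\otimes v_k)^\top$, $k\in K$.

**Lemma 3 (Many slices).** *Let $0<\delta\le2$, and suppose $\lambda_k\le16\delta$ for $k\in K$. W.h.p., $\widetilde O(d^2m/\delta^2)$ queries yield $\widehat M$ with $\|\widehat M-M_K\|\le2\delta$.*

**Lemma 4 (Pivots).** *Let $0<\delta\le2$. W.h.p., $\widetilde O(d^2m/\delta^2)$ queries yield thresholds $\theta_k\ge0$, and unit vectors $p_k,q_k$ whenever $\theta_k>0$, with the following properties. Write $\pi_k=p_k^\top W_kq_k$.*

*(a) $\|(|W(a,b)|-4\theta)_+\|\le7\delta$ for all unit $a,b$.*

*(b) If $\theta_k>0$, then $|\pi_k|\ge\theta_k/2\ge\delta/\sqrt m$. Moreover, either $\lambda_k\le2|\pi_k|$ (a strong slice) or $\lambda_k\le8\delta$ (a weak slice).*

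Part (a) allows us to restrict attention to actions whose weight on each slice is controlled by its pivot.

> **Algorithm 1: G-PETR.** Set $\epsilon=d\sqrt{m/T}$. Stop whenever $T$ rounds have been used.
>
> 1. For $\delta'=1,\frac12,\frac14,\dots$, apply Lemma 3 to $K=[m]$ at level $\delta'$. Set $\hat\tau=\max_{\|a\|=\|b\|=1}\|\widehat M(a\otimes b)\|$. Exit when $\hat\tau\ge6\delta'$.
> 2. Apply Lemma 4 with $\delta=\sqrt{\epsilon\hat\tau}$. Measure each $\pi_k$ to within $\delta/(2d)$, obtaining $\hat\pi_k$.
> 3. Let $\mathcal A$ be an $\epsilon$-net, of size $e^{O(d\Lambda)}$, of the triplets with $|c_k|\le8\theta_k/\hat\tau$ for all $k$. Store its elements with factors satisfying these constraints.
> 4. For $s=1,\frac12,\dots$, while $s\ge C\sqrt\Lambda\,\epsilon$, compute $\hat f$ by Algorithm 2. Delete every $X$ with $\hat f(X)<\max_{\mathcal A}\hat f-2s$.
> 5. Play a remaining action until the end.

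#### 4.1.2 Elimination with refined estimates

From now on, sums over slices include only those with $\theta_k>0$. Define
$$x_k=\frac{W_kq_k}{\delta},\qquad x_k'=\frac{W_k^\top p_k}{\delta},\qquad \gamma_k(X)=\frac{\hat\tau c_k}{32\hat\pi_k},\qquad \rho_k=1-\frac{\hat\pi_k}{\pi_k}.$$
Since $|\hat\pi_k|\ge|\pi_k|/2\ge\theta_k/4$, we have $|\gamma_k|\le1$ on $\mathcal A$. Rank one gives $W_k=\delta^2x_kx_k'^\top/\pi_k$, and hence
$$f(X)=32\epsilon\sum_k(1-\rho_k)\gamma_k\langle a,x_k\rangle\langle b,x_k'\rangle.\tag{1}$$
For $z=(x_k,x_k')_k$, which has at most $2dm$ coordinates, put
$$F_z(X)=\sum_k\gamma_k\langle a,x_k\rangle\langle b,x_k'\rangle,\qquad \psi(X)=d^{-1/2}\,a\otimes b\otimes\gamma,$$
$$\phi_z(X)=\nabla_zF_z(X)=\big(\gamma_k\langle b,x_k'\rangle a,\ \gamma_k\langle a,x_k\rangle b\big)_k.$$
Then $\|\psi\|\le1$, the map $z\mapsto\phi_z$ is linear, and $F_{z+g}=F_z+\langle\phi_z,g\rangle+F_g$.

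We would like to regress on the features $\phi_z$, but $z$ is unknown. Treating feature errors as arbitrary misspecification could amplify them by $\sqrt{dm}$. We therefore measure $z$ repeatedly, and more accurately in directions that the design uses often.

For a list $S$ of actions from $\mathcal A$, with repetitions allowed, let $B_S$ be the block diagonal matrix that acts on each $x_k$ and each $x_k'$ by
$$I+\frac1d\sum_{S}aa^\top\qquad\text{and}\qquad I+\frac1d\sum_{S}bb^\top,$$
respectively. Set $\eta=1/\Lambda$ and $\sigma=\eta/(C\sqrt{d\Lambda})$.

A *fresh copy for $S$* is an estimate $z+g$ obtained by measuring each coordinate of $z$ in eigenbases of these two blocks. A coordinate with eigenvalue $\beta$ is measured with precision $\sigma/\sqrt\beta$. Only triplets are needed: for example, $\langle e,x_k\rangle=f(e\circ q_k\circ e_k)/\delta$. When $|S|=\widetilde O(dm)$, a copy costs
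$$O\big(\operatorname{tr}B_S/(\sigma\delta)^2\big)=\widetilde O(d^2m/\delta^2)\ \text{queries}.\tag{2}$$

For weights $w$ on a list and a function $h$, write $w[h]=\sum_Yw_Yh(Y)$. Define
$$\|w\|_{z,B}^2=\|w\|^2+\|w[\psi]\|^2+\|B^{-1/2}w[\phi_z]\|^2.$$
For lists $S,S'$, let $D_{z,B}(S'\mid S)$ be the log-determinant of the quadratic form $w'\mapsto\min_{w\in\mathbb R^S}\|(w,w')\|_{z,B}^2$ on $\mathbb R^{S'}$.

> **Algorithm 2: Estimation on $\mathcal A$ to accuracy $s$.**
>
> 1. Start with $S$ empty. For $j=1,2,\dots$, draw a fresh copy $\hat z$ for $S$. Choose a list $S'$ from $\mathcal A$ maximizing $D_{\hat z,B_S}(S'\mid S)-t_j|S'|$, where $t_j=2+66\eta j$. Exit if $S'$ is empty. Otherwise append it to $S$.
> 2. For each $X\in\mathcal A$, let $w^X$ minimize $\|w\|_{\hat z,B_S}$ among weights on the list $(S,X)$ whose last entry is $1$.
> 3. Draw another fresh copy $\tilde z$ for $S$, and set $\tilde f=32\epsilon F_{\tilde z}$. For each entry $Y$ of $S$, measure $f(Y)$ with precision $s/(C\sqrt{d\Lambda})$, obtaining $\bar f(Y)$.
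> 4. Return $\hat f(X)=\tilde f(X)-\sum_{Y\in S}w^X_Y\,(\bar f(Y)-\tilde f(Y))$.

A design optimized for one noisy copy may overfit it. The key fact is that each repair is at most half as long as the preceding one.

**Lemma 5 (Design).** *W.h.p., Step 1 of Algorithm 2 ends after $O(\Lambda)$ iterations with $|S|=O(dm\Lambda)$. For the true $z$, $\|w^X\|_{z,B_S}=O(1)$ for every $X\in\mathcal A$.*

**Lemma 6 (Estimation).** *If $s\ge C\sqrt\Lambda\,\epsilon$, then w.h.p. $\max_{\mathcal A}|\hat f-f|\le s$.*

### 4.2 Regret analysis

**Theorem 1 (Tubal rank one).** *Under Assumptions 1 and 2, for all $m\le d$ and $T\ge1$,*
$$\mathfrak R_1(d,m,T)=\widetilde\Theta\big(\min\{T,\ d\sqrt{mT}\}\big).$$
*G-PETR attains the upper bound.*

**Theorem 2 (Tubal rank two).** *Under Assumptions 1 and 2, for all $d\ge C$ and $T\ge d^{C\log d}$,*
$$\mathfrak R_2(d,d,T)\ge\frac{d^{7/4}\sqrt T}{C\log^6d}.$$

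At $T=\lceil d^{C\log d}\rceil$, all hidden factors are polylogarithmic in $d$. The two minimax regrets then differ by a factor of at least $d^{1/4-o(1)}$.

For comparison, elimination over $N$ arms in dimension $p$ has regret $\widetilde O(\sqrt{pT\log N})$ (Lattimore and Szepesvári, 2020, Chapter 22). With Lemma 1 and a net of $\mathbb X$, this gives $\widetilde O(d^{3/2}\sqrt{mT})$ at any rank. The bound stated by Yi et al., under their assumptions on the arm set and with $\ell=1$, is at least of order $d^{3/2}\sqrt{mT}/\omega_{\min}$. Here $\omega_{\min}\le1$ is the smallest nonzero singular value of a slice. For triplets at tubal rank one, Theorem 1 saves a factor $\sqrt d$ over both bounds and does not involve $\omega_{\min}$.

At rank two, a pivot no longer determines its slice. In our construction, the first components of the slices form a known tensor whose best triplets encode the words of a binary code. The second components select one codeword. Leaving the code is expensive, and within the code the learner gains information slowly.

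## 5. Conclusion and future work

With triplet actions, tubal rank one costs no more regret than a single unknown outer product, up to logarithms. Tubal rank two costs polynomially more.

We have not determined the exponent at rank two, which lies between $7/4$ and $2$. We also do not know the shortest horizon at which the separation appears. Our theorems concern real transforms and single outer products. The complex Fourier transform and sums of several triplets remain to be treated.

## References

Barak, B., Brandão, F., Harrow, A., Kelner, J., Steurer, D., and Zhou, Y. (2012). Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*.

Blanchard, M., Ostrovskii, D., and Saha, A. (2026). Bandit PCA with minimax optimal regret. arXiv:2607.10936.

Cantor, D. and Kaltofen, E. (1991). On fast multiplication of polynomials over arbitrary algebras. *Acta Informatica*, 28.

Chernozhukov, V., et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21.

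Frieze, A., Kannan, R., and Vempala, S. (2004). Fast Monte-Carlo algorithms for finding low-rank approximations. *Journal of the ACM*, 51.

Goreinov, S., Tyrtyshnikov, E., and Zamarashkin, N. (1997). A theory of pseudoskeleton approximations. *Linear Algebra and its Applications*, 261.

Gurvits, L. and Barnum, H. (2002). Largest separable balls around the maximally mixed bipartite quantum state. *Physical Review A*, 66.

Hardt, M. and Price, E. (2014). The noisy power method: A meta algorithm with applications. *NeurIPS*.

Huang, B., Huang, K., Kakade, S., Lee, J., Lei, Q., Wang, R., and Yang, J. (2021). Optimal gradient-based algorithms for non-concave bandit optimization. *NeurIPS*.

Jang, K., Jun, K.-S., Yun, S.-Y., and Kang, W. (2021). Improved regret bounds of bilinear bandits using action space analysis. *ICML*.

Jun, K.-S., Willett, R., Wright, S., and Nowak, R. (2019). Bilinear bandits with low-rank structure. *ICML*.

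Kang, Y., Hsieh, C.-J., and Lee, T. (2022). Efficient frameworks for generalized low-rank matrix bandit problems. *NeurIPS*.

Lattimore, T. and Hao, B. (2021). Bandit phase retrieval. *NeurIPS*.

Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Li, J., Yang, Y., Wang, Y., and Tang, S. (2025). A unified regularization approach to high-dimensional generalized tensor bandits. arXiv:2501.10722.

Liu, Z., Kang, Y., and Lee, T. (2026). Low-rank single-index bandits with unknown links: From matrices to tensors. arXiv:2609.33025.

Lu, Y., Meisami, A., and Tewari, A. (2021). Low-rank generalized linear bandit problems. *AISTATS*.

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Annals of Applied Probability*, 15.

Naor, J. and Naor, M. (1993). Small-bias probability spaces: Efficient constructions and applications. *SIAM Journal on Computing*, 22.

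Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, 61.

Shi, C., Shen, C., and Sidiropoulos, N. (2023). On high-dimensional and low-rank tensor bandits. *ISIT*.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yi, Q., Yang, Y., Tang, S., Liu, J., and Wang, Y. (2023). Efficient generalized low-rank tensor contextual bandits. arXiv:2311.01771.

## Appendix A. Notations and preliminaries

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Absolute values and positive parts of vectors are taken entrywise. The letter $C$ denotes a sufficiently large constant that may vary between occurrences, and tildes hide powers of $\log(2dT)$.

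An event holds w.h.p. if it fails with probability at most $(2dT)^{-C'}$, where $C'$ can be made as large as needed by enlarging constants. We use polynomially many such events, so their failures add $O(1)$ to the expected regret. A variable $g$ is $s$-sub-Gaussian if $\mathbb Ee^{tg}\le e^{t^2s^2/2}$ for all $t$.

**Fact 1 (Vershynin, 2018).** An $n_1\times n_2$ matrix with independent $s$-sub-Gaussian entries has norm $O(s\sqrt{n_1+n_2+\Lambda})$ w.h.p.

**Fact 2 (Tropp, 2012).** Suppose independent positive semidefinite $n\times n$ matrices have norms at most $1/R$, and their sum has mean $I$. Then the sum dominates $I/2$ with probability at least $1-ne^{-R/8}$.

**Fact 3 (Tropp, 2012).** Let $A_i$ be fixed $n_1\times n_2$ matrices with $\|\sum A_iA_i^\top\|\le v$ and $\|\sum A_i^\top A_i\|\le v$. For independent $s$-sub-Gaussian $g_i$,
$$\mathbb P\Big(\Big\|\sum g_iA_i\Big\|\ge t\Big)\le(n_1+n_2)e^{-t^2/(2s^2v)}.$$
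The proof for Gaussian series uses only $\mathbb Ee^{gA}\preceq e^{s^2A^2/2}$ for symmetric $A$. This holds for sub-Gaussian $g$ by diagonalizing $A$.

**Fact 4 (Rudelson and Vershynin, 2008).** Let $\|A\|_{(J)}$ be the largest norm of a $J\times J$ principal submatrix of $A$. For fixed $v_1,\dots,v_N\in\{\pm1\}^{p}$, with $2\le J\le N\le p$, and independent uniform signs $\varepsilon_i$,
$$\mathbb E\Big\|\sum\varepsilon_iv_iv_i^\top\Big\|_{(J)}\le C\sqrt{J\log p\,\log N}\,\log J\ \Big\|\sum v_iv_i^\top\Big\|_{(J)}^{1/2}.$$

## Appendix B. Proofs

### B.1 Proof of Theorem 1

**Proof of Lemma 1.** By analyticity and compactness, there is $\rho>0$ such that $\mu^{-1}$ equals its Taylor series within distance $\rho$ of each $y\in\mu([-1,1])$, with coefficients $|\alpha_j(y)|\le C\rho^{-j}$.

Form independent averages $\bar y_0,\dots,\bar y_\Lambda$ of $C\Lambda$ rewards each. Project $\bar y_0$ onto $\mu([-1,1])$, and let $\xi_i$ be $\bar y_i-\bar y_0$ clipped to $[-\rho/2,\rho/2]$. Then
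$$Y=\sum_{j=0}^\Lambda\alpha_j(\bar y_0)\,\xi_1\cdots\xi_j$$
is bounded by a constant.

By Bernstein's inequality, $|\bar y_0-\mu(f(X))|\le\rho/4$ except with probability $O(e^{-\Lambda})$. Given such a $\bar y_0$, the $\xi_i$ are independent with common mean $\mu(f(X))-\bar y_0+O(e^{-\Lambda})$. Hence $\mathbb EY=f(X)+O(2^{-\Lambda})$. Round $Y$ randomly to $\pm C$, preserving its mean. ∎

**Proof of Lemma 2.** Start from a uniform unit vector $q$. With constant probability, $\alpha=|\langle q,v_k\rangle|\ge1/(2\sqrt d)$. Measure the coordinates of $W_kq$ with precision $\lambda/(C\sqrt{d\Lambda})$, and normalize the result to obtain $p$.

W.h.p. the error has norm at most $\lambda/20$, and its component along $u_k$ is at most $\lambda/(4\sqrt d)$. Thus $\alpha'=|\langle p,u_k\rangle|$ satisfies $\alpha'\ge10\alpha\sqrt{1-\alpha'^2}$, which implies $\alpha'\ge\min\{2\alpha,0.9\}$.

After $O(\log 2d)$ alternations between the two sides, both overlaps are at least $0.9$. Repeat from $C\Lambda$ starting points. Measure each $p^\top W_kq$ to within $\lambda/10$, and keep the pair with the largest measured absolute value. W.h.p. its true absolute value is at least $\lambda_k/2$.

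Run the whole procedure in independent Haar-random bases on the two sides. The law of $(p,q)$ is then invariant under $p\mapsto(2u_ku_k^\top-I)p$ and, separately, under $q\mapsto(2v_kv_k^\top-I)q$. So $u_k\otimes v_k$ is an eigenvector of the second moment matrix of $p\otimes q$. Its eigenvalue is $\mathbb E(p^\top W_kq)^2/\lambda_k^2\ge1/8$. ∎

**Proof of Lemma 3.** Write $M=M_K$. Repeat the following $R=O(\Lambda)$ times. For each $k\in K$ and $0\le j\le\lceil\log_4m\rceil$, independently with probability $4^{-j}$, run Lemma 2 with $\lambda=2^{-j}\delta$.

W.h.p. level $j$ has $O(Rm4^{-j})$ runs, so the total cost is $\widetilde O(d^2m/\delta^2)$. Let the columns of $Z$ be the $\widetilde O(m)$ outputs $p\otimes q$.

Slices with $\lambda_k<\delta/\sqrt m$ contribute at most $\delta^2I$ to $M^\top M$. For any other slice, the least $j$ with $2^{-j}\delta\le\lambda_k$ has $4^{-j}\ge\lambda_k^2/(256\delta^2)$. Lemma 2 therefore gives
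$$\Sigma:=\mathbb EZZ^\top\succeq2^{-11}R\,(M^\top M/\delta^2-I).$$
Apply Fact 2 to $ZZ^\top+C\Lambda I$, conjugated by $(\Sigma+C\Lambda I)^{-1/2}$, splitting the deterministic term into small pieces. W.h.p. $\Sigma\preceq2ZZ^\top+C\Lambda I$. With $R\ge2^{11}C\Lambda$, we get
$$M^\top M\preceq2\delta^2(I+ZZ^\top).$$

Each entry of $MZ$ is the value of a triplet. By Fact 1, $\widetilde O(m^3/\delta^2)$ queries yield $MZ+E$ with $\|E\|\le\delta$. This is within budget because $m\le d$. Set $\widehat M=(MZ+E)Z^\top(I+ZZ^\top)^{-1}$. Then
$$\|\widehat M-M\|\le\|M(I+ZZ^\top)^{-1}\|+\tfrac12\|E\|\le(\sqrt2+\tfrac12)\delta\le2\delta.\qquad∎$$

**Proof of Lemma 4.** Apply Lemma 2 with $\lambda=\delta$ to every slice, and measure each resulting pivot to within $\delta$. If the measured absolute value is at least $3\delta$, call the slice strong, keep the pivot, and let $\theta_k$ be that value. Then $|\pi_k|\ge\theta_k/2$ and $\lambda_k\le2|\pi_k|\le4\theta_k$. So strong slices satisfy (b) and contribute nothing to (a).

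The remaining set $K$ has $\lambda_k\le8\delta$. Obtain $\widehat M$ for $K$ from Lemma 3, and initialize $\theta_k=0$ on $K$. While some unit $a,b$ satisfy
$$\big\|(|\widehat M(a\otimes b)|-4\theta_K)_+\big\|>5\delta,\tag{3}$$
measure $a^\top W_kb$ to within $\delta/\sqrt m$ for each $k\in K$, obtaining $y_k$. Whenever $|y_k|\ge\max\{2\theta_k,2\delta/\sqrt m\}$, set $\theta_k=|y_k|$ and $(p_k,q_k)=(a,b)$. Each update preserves (b).

Every iteration makes an update. Otherwise $\|(|y|-4\theta_K)_+\|\le2\delta$, which contradicts (3) because $\|y-\widehat M(a\otimes b)\|\le3\delta$.

Positive thresholds on $K$ lie in $[2\delta/\sqrt m,9\delta]$ and at least double at each update. Hence there are $O(m\log2m)$ iterations, each costing $\widetilde O(m^2/\delta^2)$ queries. At termination, (a) follows from $\|\widehat M-M_K\|\le2\delta$. ∎

In the next three proofs we condition on the success of Steps 1 and 2 of Algorithm 1. We also assume $\tau\ge C\epsilon$, the only case needed for Theorem 1. As shown there, $\hat\tau\ge\tau/2$, so $\delta^2\ge1/T$.

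**Lemma 7 (Feature noise).** *Let $|S|=O(dm\Lambda)$, and let $z+g$ be a fresh copy for $S$. W.h.p., for all $X\in\mathcal A$ and $w\in\mathbb R^S$,*
$$\|\phi_g(X)\|\le\eta,\qquad \|B_S^{-1/2}w[\phi_g]\|\le\eta\big(\|w\|^2+\|w[\psi]\|^2\big)^{1/2}.$$
*The same holds with $g=(g_k,g_k')_k$ replaced by $(g_k,0)_k$.*

**Proof.** By symmetry and linearity, it suffices to treat $(g_k,0)_k$ with $\eta/2$ in place of $\eta$. The nonzero part of $\phi_g(X)$ is then $(\gamma_k\langle a,g_k\rangle b)_k$. Its norm is at most that of the matrix with columns $g_k$, so Fact 1 gives the first bound.

Use coordinates in the measurement basis, so that the $g_{ki}$ are independent and $\sigma$-sub-Gaussian. Let $\Psi$ have rows $\psi(Y)^\top$, and let $P_{ki}$ have rows $\gamma_ka_i(e_k\otimes b)^\top$, for $Y=a\circ b\circ c\in S$. The matrix with rows $\phi_g(Y)^\top$ is $\sum g_{ki}P_{ki}$. Direct computation gives
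$$\sum P_{ki}P_{ki}^\top=d\,\Psi\Psi^\top,\qquad \sum P_{ki}^\top P_{ki}\preceq I\otimes\sum_Sbb^\top\preceq dB_S,$$
where $B_S$ is restricted to the primed coordinates.

Both $I+\Psi\Psi^\top$ and $B_S$ dominate $I$. Thus Fact 3 applies to $(I+\Psi\Psi^\top)^{-1/2}P_{ki}B_S^{-1/2}$ with $v=d$. W.h.p. the series has norm $O(\sigma\sqrt{d\Lambda})\le\eta/2$, which is the second bound. ∎

**Proof of Lemma 5.** The form defining $D_{z,B}(S'\mid S)$ is a Schur complement that dominates $I$ and decreases as $B$ increases. The determinant formula for Schur complements gives
$$D_{z,B}(S',S''\mid S)=D_{z,B}(S'\mid S)+D_{z,B}(S''\mid S,S').$$

*Step 1: perturbation.* Let $\hat z=z+g$ be fresh for $S$, and put $B=B_S$. For any list $S'$ and weights $\bar w=(w,w')$ on $(S,S')$, Lemma 7 and the identity $w[\psi]=\bar w[\psi]-w'[\psi]$ give
$$\big|\|\bar w\|_{\hat z,B}-\|\bar w\|_{z,B}\big|\le\eta\min\{\|\bar w\|_{\hat z,B},\|\bar w\|_{z,B}\}+\sqrt{w'^\top Qw'}.\tag{4}$$
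Here $w'^\top Qw'=2\eta^2\|w'[\psi]\|^2+2\|w'[\phi_g]\|^2$, so $\operatorname{tr}Q\le4\eta^2|S'|$.

Minimize over $w$ and square. The two Schur complements satisfy $\widehat K\preceq(1+\eta)^3K+(2/\eta)Q$, and the same holds with their roles exchanged. Since $K,\widehat K\succeq I$,
$$\big|D_{\hat z,B}(S'\mid S)-D_{z,B}(S'\mid S)\big|\le3\eta|S'|+\tfrac2\eta\operatorname{tr}Q\le11\eta|S'|.\tag{5}$$
This holds for all lists $S'$ simultaneously.

*Step 2: the first list.* Take $w=0$ in the definition of $D$. Use $\det(I+A+A')\le\det(I+A)\det(I+A')$ for $A,A'\succeq0$, together with Hadamard's inequality. This gives
$$D_{\hat z,B}(S'\mid S)\le|S'|\log2+2dm\log\big(1+|S'|\max_{\mathcal A}\|\phi_{\hat z}\|^2\big).$$
We have $\|\phi_{\hat z}\|\le\|z\|+\eta=O(\sqrt T)$ and $t_j\ge2$. So maximizing lists exist, and the first has length $O(dm\Lambda)$.

*Step 3: halving.* Let iteration $j$ choose a list $S_j'$ of length $n_j$. Let $S_j$ be the accumulated list, and put $B_j=B_{S_{j-1}}$. Then
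$$\begin{aligned}(t_{j+1}-11\eta)n_{j+1}&\le D_{z,B_{j+1}}(S_{j+1}'\mid S_j)\\&\le D_{z,B_j}(S_j',S_{j+1}'\mid S_{j-1})-D_{z,B_j}(S_j'\mid S_{j-1})\\&\le t_jn_{j+1}+11\eta(2n_j+n_{j+1}).\end{aligned}$$
The first line compares $S_{j+1}'$ with the empty list and uses (5). The second uses $B_{j+1}\succeq B_j$ and the chain rule. The third uses the optimality of $S_j'$ and (5) twice.

Since $t_{j+1}-t_j=66\eta$, we obtain $n_{j+1}\le n_j/2$. Hence $|S|\le2n_1$ throughout, and there are $O(\Lambda)$ iterations. The final threshold is $t_j=O(1)$.

*Step 4: the weights.* At termination, $D_{\hat z,B_S}(X\mid S)\le t_j$ for every $X\in\mathcal A$. Equivalently, $\|w^X\|_{\hat z,B_S}^2\le e^{t_j}$. Inequality (4) transfers this bound to $z$. ∎

**Proof of Lemma 6.** Condition on the design and weights, and write $\tilde z=z+g$. We have
$$\hat f(X)-f(X)=w^X[\tilde f-f]-\sum_{Y\in S}w_Y^X(\bar f(Y)-f(Y)).$$
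Since $\|w^X\|=O(1)$ and $\log|\mathcal A|=O(d\Lambda)$, w.h.p. the last sum is at most $s/2$ in absolute value for all $X$. By (1),
$$\frac{\tilde f-f}{32\epsilon}=\langle\phi_z,g\rangle+F_g+\sum_k\rho_k\gamma_k\langle a,x_k\rangle\langle b,x_k'\rangle.$$
We apply $w^X[\cdot]$ to each part, using Lemma 5. For fixed $v$, the variable $\langle v,g\rangle$ is $\sigma\|B_S^{-1/2}v\|$-sub-Gaussian.

*Linear term.* The variable $\langle w^X[\phi_z],g\rangle$ is $O(\sigma)$-sub-Gaussian. W.h.p. it is $O(\sigma\sqrt{d\Lambda})=O(1)$ for all $X$.

*Quadratic term.* Split $g=g^1+g^2$ into its unprimed and primed halves, so that $F_g=\langle\phi_{g^1},g^2\rangle$. Lemma 7 gives $\|B_S^{-1/2}w^X[\phi_{g^1}]\|=O(1)$ for all $X$. Conditionally on $g^1$, the preceding argument applies to $g^2$ and again gives $O(1)$.

*Weak slices.* Their part of the last sum is $\langle\psi,\sqrt d\sum\rho_kx_k\otimes x_k'\otimes e_k\rangle$. Moreover,
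$$\|\rho_kx_k\otimes x_k'\|=|\pi_k-\hat\pi_k|\,\lambda_k/\delta^2\le4/d.$$
The vector paired with $\psi$ therefore has norm at most $4\sqrt{m/d}\le4$. As $\|w^X[\psi]\|=O(1)$, the contribution is $O(1)$.

*Strong slices.* Their part is $\langle\phi_z,\beta\rangle$, where $\beta_k=(0,\rho_kx_k')$ on strong slices and $\beta_k=0$ elsewhere. Here $\|\rho_kx_k'\|\le\lambda_k/(2d|\pi_k|)\le1/d$. Also $\|B_S\|\le1+|S|/d=O(m\Lambda)$. Thus $\|B_S^{1/2}\beta\|=O(\sqrt\Lambda)$, and the contribution is $O(\sqrt\Lambda)$.

The total error is at most $s/2+O(\sqrt\Lambda\,\epsilon)\le s$. ∎

**Proof of Theorem 1.** *Upper bound.* All gaps are at most $2\tau\le2$. If $\tau\le C\epsilon$, every policy satisfies the bound. Assume $\tau>C\epsilon$.

In Step 1 of Algorithm 1, the condition $\tau\le16\delta'$ holds initially. It implies $|\hat\tau-\tau|\le2\delta'$ by Lemma 3, because $\lambda_k\le\tau$. If the loop continues, then $\tau<8\delta'$, so the condition persists after halving. On exit, $\tau\ge4\delta'$, and hence $\tau/2\le\hat\tau\le3\tau/2$. This step uses $\widetilde O(d^2m/\tau^2)$ queries and incurs regret $\widetilde O(d^2m/\epsilon)$.

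Next we show that the net contains a good action. Let $y=W(a^*,b^*)$ have norm $\tau$, and let $y'$ be $y$ clipped entrywise to $[-4\theta_k,4\theta_k]$. Lemma 4 gives $\|y-y'\|\le7\delta\le\tau/4$, so $\|y'\|\ge\hat\tau/2$. Therefore $c=y'/\|y'\|$ obeys the constraints of Step 3, and
$$\langle c,y\rangle\ge\sqrt{\tau^2-49\delta^2}\ge\tau-O(\epsilon).$$

By Lemma 6, the best net point is never deleted, and every action entering phase $s$ has gap $O(s)$. The measurements $\bar f$ in that phase use $\widetilde O(|S|d/s^2)$ queries. Their regret is $\widetilde O(d^2m/s)$.

Step 2 and the $\widetilde O(1)$ fresh copies use $\widetilde O(d^2m/\delta^2)$ queries, by Lemma 4 and (2). Each has gap at most $2\tau$, so their regret is $\widetilde O(d^2m/\epsilon)$. The final action has gap $\widetilde O(\epsilon)$. Altogether,
$$\mathbb ER_T=\widetilde O(d^2m/\epsilon+\epsilon T)=\widetilde O(d\sqrt{mT}).$$

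*Lower bound.* Fix a policy. Under $\mathcal W=0$, some standard basis tensor $E$ has $\mathbb E_0\sum_t\langle X_t,E\rangle^2\le T/(d^2m)$. Consider $\mathcal W_\pm=\pm\epsilon_0E$, where $\epsilon_0=\min\{1,\epsilon\}/C$.

The laws of the histories satisfy $\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\le1/8$. By Pinsker's inequality, $\mathbb P_+$ and $\mathbb P_-$ are within total variation $1/2$. With $U=T^{-1}\sum_t\langle X_t,E\rangle\in[-1,1]$, the two expected sums of gaps add up to
$$\epsilon_0T(2-\mathbb E_+U+\mathbb E_-U)\ge\epsilon_0T.\qquad∎$$

### B.2 Proof of Theorem 2

Notation in this subsection is independent of Section 4.1. Let $d$ be large. For a large constant $C_1$, set
$$h=\lceil2\log_2d\rceil,\quad N=\Big\lfloor\frac d{20h}\Big\rfloor,\quad\kappa=\Big\lfloor\frac{\sqrt d}{\log^4d}\Big\rfloor,\quad J=\Big\lfloor\frac\kappa{C_1\log^2d}\Big\rfloor,\quad\Gamma=C_1\sqrt{\log d}.$$
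Products of sign vectors are entrywise. We first construct a code, then realize it in the maximizers of a tensor of tubal rank one.

**Lemma 8 (The code).** *There exist $n\le\sqrt d/\log d$, a group $\mathcal C\subseteq\{\pm1\}^n$ of order $2^\kappa$, and monomials $\chi_1,\dots,\chi_N$ with the following properties. The group is defined by $x_1=1$ and at most $n$ equations $x_ix_j=x_l$. Each $\chi_i$ is a product of $h$ coordinates, with repetitions allowed. The function $\omega=N^{-1}\sum_i\chi_i$ satisfies:*

*(a) $|\omega(x)|\le1/2$ for every $x\in\mathcal C\setminus\{\mathbf 1\}$.*

*(b) For any distinct $x^1,\dots,x^J\in\mathcal C$ and uniform $x^*\in\mathcal C$,*
$$\mathbb P\big(|\omega(x^sx^*)|>\Gamma/\sqrt N\ \text{for all }s\le J\big)\le d^{-7J}.$$

**Proof.** Let $A$ be a uniform $20\kappa\times\kappa$ Toeplitz matrix over $\mathbb F_2$. Both $A$ and $A^\top$ send each fixed nonzero vector to a uniform vector. By union bounds, we can fix $A$ so that:

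- every nonzero input has an image of relative weight in $[1/4,3/4]$;
- any set of at most $\kappa/100$ rows is linearly independent.

The respective failure probabilities are at most $2^{\kappa+1}e^{-5\kappa/2}$ and $(2000e)^{\kappa/100}2^{-\kappa}$.

Multiplication by $A$ is part of a polynomial product with one factor fixed. The bilinear algorithm of Cantor and Kaltofen (1991) multiplies polynomials of degree $O(\kappa)$ in $O(\kappa\log\kappa\log\log\kappa)$ operations. So $A$ has an XOR circuit of size $O(\kappa\log^2d)$. Let $\mathcal C$ consist of the values of all its wires, written as signs, together with a constant wire $x_1=1$.

Choose each $\chi_i$ independently as a product of $h$ independent uniform output wires. For $x\ne\mathbf 1$, we have $|\mathbb E\chi_i(x)|\le2^{-h}\le d^{-2}$. Hoeffding's inequality gives (a) with probability $1-o(1)$.

A product of $s\le\kappa/(100h)$ of the $\chi_i$ is constant on $\mathcal C$ only if every output is drawn an even number of times. Counting pairings bounds this probability by $(sh/20\kappa)^{sh/2}\le d^{-2s}$. A union bound shows that, with probability $1-o(1)$, no such nonempty product is constant. Then any $\lfloor\kappa/(100h)\rfloor$ of the $\chi_i(x^*)$ are independent uniform signs.

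Let $v_i=(\chi_i(x))_{x\in\mathcal C}$ and $U=\mathbb E\|N^{-1}\sum v_iv_i^\top\|_{(J)}$. We have $\|\mathbb Ev_iv_i^\top\|_{(J)}\le2$. Symmetrization and Fact 4 give
$$U\le2+C\sqrt{J\kappa\log^3d/N}\,\sqrt U,$$
so $U=O(1)$. By Markov's inequality, we can fix monomials that have both preceding properties and satisfy $\|N^{-1}\sum v_iv_i^\top\|_{(J)}\le C$.

For any signs $\varepsilon_s$, this last bound gives
$$\sqrt N\sum_s\varepsilon_s\omega(x^sx^*)=\sum_i\vartheta_i\chi_i(x^*),\qquad\|\vartheta\|^2\le CJ,$$
where $\vartheta_i=N^{-1/2}\sum_s\varepsilon_s\chi_i(x^s)$. Take $q=\lceil8J\log d\rceil$, so that $2q\le\kappa/(100h)$. The $2q$-th moment equals that for independent signs, so it is at most $(2qCJ)^q$. By Markov's inequality and a union bound over the signs, the probability in (b) is at most
$$2^J\Big(\frac{2qC}{J\Gamma^2}\Big)^q\le2^Je^{-q}\le d^{-7J}.\qquad∎$$

**Lemma 9 (Realizing the code).** *There exist $Q=d^{O(\log d)}$ and $d\times d\times d$ tensors $\mathcal W_0$ and $(\Delta_x)_{x\in\mathcal C}$, all of tubal rank one, with $\|\mathcal W_0\|_F\le1/2$ and $\|\Delta_x\|_F\le Q$, such that:*

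*(a) Every action $X$ whose gap under $\mathcal W_0$ is at most $1/Q$ has a label $x\in\mathcal C$ satisfying*
$$|\langle X,\Delta_{x^*}\rangle-\omega(xx^*)^3|\le d^{-2}\quad\text{for all }x^*\in\mathcal C.$$

*(b) Every $x\in\mathcal C$ is the label of an optimal action for $\mathcal W_0$.*

**Proof.** *Step 1: the tensor.* Call a form $\langle u,a\rangle^2\langle v,b\rangle^2$ *elementary*. A sum of at most $d$ elementary forms equals $\|V(a,b)\|^2$ for a tensor $\mathcal V$ of tubal rank one. Define
$$G(s,t;u,v)=\tfrac12(s+t)^2(u+v)^2+\tfrac12(s-t)^2(u-v)^2=(s^2+t^2)(u^2+v^2)+4stuv.$$
Let $a',b'$ be the first $n$ coordinates of $a,b$. Let $\mathcal B$ consist of the binomials
$$a_ib_j-a_jb_i\ \ (i<j\le n),\qquad a_ib_i-a_1b_1\ \ (i\le n),\qquad a_ib_j-a_lb_1,$$
the last for each defining equation of $\mathcal C$. Then $|\mathcal B|\le3n^2$. Put
$$H_0=\|a'\|^2\|b'\|^2-\frac1{12n^2}\sum_{q\in\mathcal B}q^2.$$
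Apply the identity
$$-(su-tv)^2=\tfrac12G(s,t;u,v)-\tfrac12(s^2+t^2)(u^2+v^2)-s^2u^2-t^2v^2$$
to each binomial. The subtracted monomials $a_i^2b_j^2$ in $H_0$ have total coefficient at most $1$, so $\|a'\|^2\|b'\|^2$ absorbs them. Thus $H_0$ is a sum of at most $7n^2$ elementary forms.

Write $\chi_i(x)=\prod_{t\le h}x_{l(i,t)}$. Reserve new coordinates $a_{i,t},b_{i,t}$ for $i\le N$ and $1\le t\le h$, with the convention $a_{i,0}=a_1$, $b_{i,0}=b_1$. Let $\nu=d^{-C_2}$ for a large constant $C_2$, and define
$$H=H_0+\nu\sum_{i,t}\big[G(a_{i,t},a_{i,t-1};b_{l(i,t)},b_1)+G(a_{l(i,t)},a_1;b_{i,t},b_{i,t-1})\big]+\nu\sum_ia_{i,h}^2b_1^2.$$
This uses $n+Nh\le d$ coordinates and at most $7n^2+5Nh\le d$ elementary forms.

Let $\mathcal V$ be the corresponding tensor. Its slices have bounded norm, so $\|\mathcal V\|_F=O(\sqrt d)$. Write $c_{[i]}$ for the coordinate of $c$ on the slice with bilinear form $\sqrt\nu\,a_{i,h}b_1$. On the unit balls, $H=H_0+O(\nu d)$ and $\max H_0=1$. So the optimal value $\tau_0$ of $\mathcal V$ is $1+O(\nu d)$.

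*Step 2: labels.* Put $\alpha=2\nu/n$ and $\gamma=\alpha^{2h+2}$. Suppose $a\circ b\circ c$ has gap at most $\gamma$ under $\mathcal V$. Write $\zeta$ for any quantity of size $O(d^C\sqrt\nu)$, where $C$ does not depend on $C_2$.

We have $H_0(a,b)\ge1-O(\nu d)$. Hence $\|a'\|,\|b'\|\ge1-O(\nu d)$ and $\sum_{\mathcal B}q^2=O(n^2\nu d)$. The first family of binomials and Lagrange's identity give $a'=\pm b'+\zeta$. Changing the signs of two factors does not change the action, so assume $a'=b'+\zeta$ and $a_1\ge0$.

The second family now gives $\sqrt n\,a'=x+\zeta$ and $\sqrt n\,b'=x+\zeta$, for a sign vector $x$ with $x_1=1$. The third family forces $x\in\mathcal C$. This is the label.

*Step 3: the new coordinates compute the monomials.* The matrix $P$ of the quadratic form $H(\cdot,b)$ satisfies $0\preceq P\preceq\tau_0^2I$ and $a^\top(\tau_0^2I-P)a=O(\gamma)$. Therefore $\|(\tau_0^2I-P)a\|=O(\sqrt\gamma)$. Row $(i,t)$ of this relation reads
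$$(1+O(\nu d))\,a_{i,t}=2\nu b_1b_{l(i,t)}\,a_{i,t-1}+O(\nu|a_{i,t+1}|)+O(\sqrt\gamma),$$
where $a_{i,h+1}=0$. For $\tilde a_t=\sqrt n\,\alpha^{-t}a_{i,t}$, it becomes
$$\tilde a_t=x_{l(i,t)}\tilde a_{t-1}+\zeta\,(1+\max_s|\tilde a_s|),\qquad\tilde a_0=1+\zeta.$$
Summing the errors shows first that $\max_s|\tilde a_s|\le2$, and then that $\tilde a_h=\chi_i(x)+\zeta$. The same argument applies to $b$.

The gap condition also gives $\|c-V(a,b)/\tau_0\|^2\le2\gamma/\tau_0$. Consequently, each of
$$\sqrt n\,\alpha^{-h}a_{i,h},\qquad\sqrt n\,\alpha^{-h}b_{i,h},\qquad n\nu^{-1/2}\alpha^{-h}c_{[i]}$$
equals $\chi_i(x)+\zeta$.

Define $\Delta_{x^*}=u\circ u\circ w$, where the only nonzero coordinates of $u$ and $w$ are
$$u_{i,h}=\sqrt n\,\alpha^{-h}\chi_i(x^*)/N,\qquad w_{[i]}=n\nu^{-1/2}\alpha^{-h}\chi_i(x^*)/N.$$
Then $\langle a\circ b\circ c,\Delta_{x^*}\rangle=\omega(xx^*)^3+\zeta$, and the error is at most $d^{-2}$ when $C_2$ is large. Take $\mathcal W_0=\mathcal V/d$ and $Q=\max\{d/\gamma,\|\Delta_{\mathbf 1}\|_F\}=d^{O(h)}$. This proves (a).

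*Step 4: symmetry.* For $x\in\mathcal C$, multiply $a_l,b_l$ by $x_l$ for $l\le n$, and multiply $a_{i,t},b_{i,t}$ by $\prod_{s\le t}x_{l(i,s)}$. This preserves $H$ and multiplies labels by $x$. Applying these maps to one maximizer, with $c=V(a,b)/\tau_0$, proves (b). ∎

**Proof of Theorem 2.** Define $\epsilon$ by $\epsilon^2T=JN^3/\Gamma^6$, which is at most $d^{7/2}$. For $T\ge d^{12}Q^6$, we have $\epsilon\le d^{-4}Q^{-3}$. Draw $x^*$ uniformly from $\mathcal C$, and let
$$\mathcal W=\mathcal W_0+\epsilon\Delta_{x^*}.$$
This tensor has tubal rank at most two and Frobenius norm at most one.

Call an action *labelled* if Lemma 9(a) applies to it. By Lemmas 8(a) and 9, an action with a label other than $x^*$ has gap at least $\epsilon/2$. An unlabelled action has gap at least $1/(2Q)\ge\epsilon/2$.

Suppose that some policy has an expected sum of gaps at most $\epsilon T/16$, averaged over $x^*$. We derive a contradiction.

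*Step 1: a reference experiment.* Call a label $x$ *loud* if $|\omega(xx^*)|>\Gamma/\sqrt N$. In particular, $x^*$ is loud. Mark each round independently with probability $\epsilon^2$, without telling the learner. A loud label becomes *exposed* after the first marked round in which it is played. Stop when $x^*$ is exposed, when $J$ labels are exposed, or at time $T$.

Let $\mathbb P$ be the joint law of $x^*$, all marks and the stopped history. Define $\mathbb Q$ in the same way but with different rewards. Under $\mathbb Q$, the natural parameter of $X$ is $\langle X,\mathcal W_0\rangle+\epsilon\omega(xx^*)^3$ if $X$ has an already exposed label $x$. Otherwise it is $\langle X,\mathcal W_0\rangle$.

*Step 2: the divergence is small.* By the chain rule, $\mathrm{KL}(\mathbb P\|\mathbb Q)$ is at most a constant times the expected sum, under $\mathbb P$, of the squared differences of natural parameters. There are three kinds of rounds.

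- Unlabelled actions are played at most $\epsilon TQ$ times in expectation, each with difference at most $\epsilon Q$. They contribute at most $\epsilon^3TQ^3\le1$.
- Labels that are exposed or not loud have difference at most $\epsilon(\Gamma^3N^{-3/2}+d^{-2})$. They contribute $O(J)$.
- A play of a loud, unexposed label has difference at most $2\epsilon$ and causes an exposure with probability $\epsilon^2$. There are at most $J/\epsilon^2$ such plays in expectation, contributing $O(J)$.

Thus $\mathrm{KL}(\mathbb P\|\mathbb Q)=O(J)$.

*Step 3: a distinguishing event.* Let $\mathcal E$ be the event that at most $d^4$ rounds are marked and that either $x^*$ or $J$ labels become exposed.

Run the policy for all $T$ rounds under the true rewards. By Markov's inequality, it plays the label $x^*$ at least $T/2$ times with probability at least $3/4$. The marks are independent of these plays. With probability $1-o(1)$, one of these plays is marked and there are at most $d^4$ marks. Hence $\mathbb P(\mathcal E)\ge1/2$.

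Under $\mathbb Q$, fix a set of at most $d^4$ marks, the learner's randomness, and the uniform variables that generate the rewards. All are independent of $x^*$. A *record* lists the rounds at which exposures occur, together with the corresponding values of $\omega$. Since $\omega$ takes at most $N+1$ values, there are at most $(1+d^4(N+1))^J\le d^{5J}$ records.

Given a record, the run can be replayed without knowing $x^*$. So each record determines a fixed list of at most $J$ labels. On $\mathcal E$, the list of the actual record either contains $x^*$ or consists of $J$ distinct loud labels. Lemma 8(b) and a union bound give
$$\mathbb Q(\mathcal E)\le d^{5J}\big(J2^{-\kappa}+d^{-7J}\big)\le d^{-J}.$$
Data processing now yields $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\frac12J\log d-\log2$. For large $d$, this contradicts Step 2.

Every policy therefore has, for some $x^*$, an expected sum of gaps larger than
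$$\frac{\epsilon T}{16}=\frac{\sqrt{JN^3T}}{16\,\Gamma^3}\ge\frac{d^{7/4}\sqrt T}{C\log^6d}.\qquad∎$$
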